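# Robust Linear Regression: Reaching the Exact Breakdown Point under Bounded Kurtosis

Claude

*Autonomous unpublished manuscript*

## Abstract

Efficient robust mean estimators work all the way up to the breakdown point. Efficient estimators for linear regression under moment assumptions have so far required the corrupted fraction to be a small constant. We close this gap. Suppose that the covariates are isotropic with kurtosis at most $\kappa$, and that an adversary replaces an $\varepsilon$ fraction of the samples. We show that the breakdown point is $\frac1{2\kappa}$, and that below it the minimax error is of order $\sigma\sqrt\varepsilon/(1-2\kappa\varepsilon)$. Our main result is a polynomial-time algorithm that attains this error for every $\varepsilon<\frac1{2\kappa}$. Its sample size is nearly linear in the dimension, and it needs no sum-of-squares certificate of the kurtosis bound. When such a certificate exists, we reach the same threshold and error with unknown covariance. Our starting point is the heterogeneity-dependent breakdown point that Allouah, Guerraoui, Gupta, Pinot and Rizk found in distributed learning.

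## 1 Introduction

The *breakdown point* of an estimation problem is the fraction of corrupted data at which every estimator can be made arbitrarily wrong. For high-dimensional mean estimation it is $\frac12$. Polynomial-time algorithms reach it [13, 22], and do so with the optimal error [5].

Linear regression is less well understood. Many efficient estimators are known when both covariates and labels may be corrupted [3, 6, 8, 9, 15, 16, 18, 19, 22]. Their guarantees hold below a small constant that depends on the moments of the covariates. To the best of our knowledge, it has remained open whether an efficient estimator can tolerate as much corruption as an inefficient one.

We answer this question positively, guided by a result on Byzantine-robust distributed learning. Allouah et al. [2] let the variance of the honest workers' gradients grow as $G^2+B^2\|\nabla\mathcal L\|^2$, where $\mathcal L$ is the honest loss. They prove that no algorithm tolerates a Byzantine fraction of $\frac1{2+B^2}$. The cause is a minority with steep losses, which controls the minimizer once the majority's losses become flat. The same mechanism governs regression, with $B^2=\kappa-1$.

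### 1.1 Robust regression under bounded kurtosis

We observe corrupted samples of a pair $(x,y)\in\mathbb R^d\times\mathbb R$, and we seek the least-squares parameter $\theta_*$ of its distribution.

**Assumption 1** ($(\sigma,\kappa)$-moment condition). We have $y=\langle x,\theta_*\rangle+\xi$, where $\mathbb E[xx^\top]=I$ and $\mathbb E[\xi x]=0$. For every unit vector $v$,
$$\mathbb E\langle x,v\rangle^4\le\kappa\qquad\text{and}\qquad \mathbb E\big[\xi^2\langle x,v\rangle^2\big]\le\sigma^2 .$$

The noise may depend on $x$. Any known positive definite covariance reduces to the identity by a change of variables.

### 1.2 Our contributions

**Breakdown point.** We give a polynomial-time algorithm that tolerates the replacement of any fraction $\varepsilon<\frac1{2\kappa}$ of the samples. If the adversary only inserts points, it tolerates any fraction of outliers below $\frac1{1+\kappa}$. No estimator improves on either threshold.

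**Tight error bounds.** Under replacement, the algorithm has error
$$\mathcal O\left(\frac{\sigma\sqrt\varepsilon}{1-2\kappa\varepsilon}\right).$$
We prove a matching lower bound, so the rate of divergence at the threshold is optimal.

**Proof techniques.** The lower bound adapts the two-scenario construction of [2] and is elementary. The difficulty lies in the algorithm. We show that the steep minority of that construction cannot be equally steep in many directions at once, because a random combination of these directions would have about three times the kurtosis. Outside a subspace of constant dimension, the adversary is therefore strictly weaker than the breakdown point suggests. A convex program finds this subspace with almost no loss in the constants, and we search within it.

### 1.3 Paper outline

Section 2 defines the corruption model, and Section 3 explains where existing methods stop. Sections 4 and 5 give the lower and upper bounds. The appendices contain the full proofs.

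## 2 Formal definitions

One model covers both replacement and insertion.

**Definition 1** ($(\alpha,\beta)$-corruption). Let $0\le\alpha\le\beta$ with $\beta>0$. An adversary inspects $n$ independent samples, deletes at most $\alpha n$ of them, and inserts at most $\beta n$ arbitrary points. The estimator receives the resulting multiset, together with $n,\alpha,\beta$ and $\kappa$.

Replacement, also called strong contamination, is the case $\alpha=\beta=\varepsilon$. Insertion is the case $\alpha=0$, where outliers make up a fraction of at most $\frac\beta{1+\beta}$ of the input. Throughout, we write
$$\Delta:=1-\kappa(\alpha+\beta).$$

**Definition 2** (Resilience). An estimator is *$(\alpha,\beta,R)$-resilient* if $\|\hat\theta-\theta_*\|<R$ with probability greater than $\frac34$, for every distribution satisfying Assumption 1 and every $(\alpha,\beta)$-corruption.

**Notation.** The clean sample is indexed by $[n]$ and the corrupted one by $Z$. Surviving points keep their indices. For any index set $K$ we write $E_K[h]:=\frac1n\sum_{i\in K}h_i$, always dividing by $n$. As is customary, we treat semidefinite programs as solvable in polynomial time and ignore rounding errors.

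## 3 Brittleness of previous approaches to regression

A common approach filters the covariates and then minimizes a convex loss of the residuals, such as the Huber or absolute loss [18]. The second stage can fail strictly below $\frac1{2\kappa}$, even when there is nothing to filter.

**Observation 1.** Let $\kappa\ge\frac76$ and $\varepsilon=\frac7{15\kappa}$. On noiseless data satisfying Assumption 1, changing an $\varepsilon$ fraction of the labels can make $0$ a minimizer of every even convex loss, however large $\theta_*$ is.

*Proof.* Let $d=1$ and $c^2=\frac1{15\varepsilon}$. Put mass $\varepsilon$ at $x=3c$, mass $\frac32\varepsilon$ at $x=2c$, and the rest at $0$. Then $\mathbb Ex^2=1$ and $\mathbb Ex^4=\kappa$. Change the labels at $3c$ to $-2c\theta_*$. If $\psi$ is a subgradient of the loss at $2c\theta_*$, then $3c\varepsilon\psi-2c\cdot\frac32\varepsilon\psi=0$ is a subgradient of the objective at $\theta=0$. ∎

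Another approach runs gradient descent with a robust estimate of the gradient [2, 9, 19]. Let $\ell(\theta)=\frac12(y-\langle x,\theta\rangle)^2$ and $\mathcal L=\mathbb E\ell$, so that $\nabla\mathcal L(\theta)=\theta-\theta_*$.

**Proposition 1.** Under Assumption 1, let $\theta_*-\theta=rv$ with $r\ge0$ and $\|v\|=1$. Then
$$\sqrt{\operatorname{Var}\langle\nabla\ell(\theta),v\rangle}\le\sigma+\sqrt{\kappa-1}\,\|\nabla\mathcal L(\theta)\|.$$
In contrast, if $\mathbb E\|\nabla\ell-\nabla\mathcal L\|^2\le G^2+B^2\|\nabla\mathcal L\|^2$ for all $\theta$, then $B^2\ge d-1$.

*Proof.* We have $-\nabla\ell=(r\langle x,v\rangle+\xi)x$, so the first claim is Minkowski's inequality. For the second, letting $r\to\infty$ gives $1+B^2\ge\mathbb E[\langle x,v\rangle^2\|x\|^2]$. Averaging over an orthonormal basis gives $1+B^2\ge\mathbb E\|x\|^4/d\ge d$. ∎

With one sample per worker, the guarantee of [2] thus stops at a fraction $\frac1{d+1}$. Along the direction of the error, however, the growth rate is $B^2=\kappa-1$. This suggests the threshold $\frac1{2+B^2}=\frac1{1+\kappa}$ for insertions, which the next two sections confirm.

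## 4 Fundamental limits on robustness under bounded kurtosis

**Theorem 1.** Let $d=1$, let $\alpha n$ and $\beta n$ be integers, and put $\delta=\alpha+\beta$. If an $(\alpha,\beta,R)$-resilient estimator exists with $R<\infty$, then
$$\Delta>0\qquad\text{and}\qquad R\ge\frac{\sigma\sqrt{\delta(1-\delta)}}{\Delta}.$$

*Sketch of proof.* We use two distributions that share a majority of mass $1-\delta$ with small $x^2$. They differ in the labels of a minority with large $x^2$. The kurtosis bound limits how flat the majority can be, and the noise bound limits its gradient at the optimum. As in [2], we increase the distance between the two optima as we flatten the majority. At $\kappa\delta=1$ the majority becomes entirely flat. See Appendix A. ∎

**Comparison with prior work.** It was known that bounded covariance alone does not suffice, and that the rate $\sqrt\varepsilon$ is optimal for small $\varepsilon$ [3, 16]. Theorem 1 makes the threshold and the divergence explicit, and so sets the target for an algorithm.

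## 5 Tight upper bounds under bounded kurtosis

### 5.1 Convergence analysis of branching descent

Assume that $\Delta>0$, and set
$$\gamma:=10^{-9}\beta\Delta,\qquad b:=\beta+3\gamma,\qquad k:=100 .$$
At a model $\theta$, let $g_i:=(y_i-\langle x_i,\theta\rangle)x_i$ be the negative gradient of point $i\in Z$. The admissible weights are
$$\mathcal W:=\{w\in[0,1]^Z:\ E_Z[1-w]\le b\}.$$
For $j\le d$, define the convex function
$$D_j(w):=b\cdot\big(\text{average of the $j$ largest eigenvalues of }E_Z[wgg^\top]\big).$$

The algorithm has two components. The first is the *score* $s(\theta)\ge 0$, given by the semidefinite program
$$s(\theta)^2:=\min_{w\in\mathcal W}\ \|E_Z[wg]\|^2+D_1(w).$$
The second locates the gradient of the clean points up to a small subspace.

**Lemma 1.** Let $d\ge k$. Given vectors $(g_i)_{i\in Z}$ and $\tau>0$, one can compute in time $\mathrm{poly}(n,d,1/b)$ a subspace $V_\tau$ of dimension at most $k+1$ with the following property. For every $H\subseteq Z$ with $\mathbf 1_H\in\mathcal W$ and $D_k(\mathbf 1_H)\le\tau^2$,
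$$\operatorname{dist}(E_H[g],V_\tau)\le(1+10^{-4})\,\tau .$$

Set $c_0:=5\cdot10^{-5}$ and $\lambda:=\sqrt{1-c_0^2}$. The *children of $\theta$ at scale $\rho$* are $\theta$ itself and the points $\theta\pm c_0\rho e$. Here $e$ ranges over an orthonormal basis of each $V_\tau$, for $\tau\in\{\frac{\rho}{2000},\frac{2\rho}{2000},\dots,2\rho\}$. If $d<k$, we use the standard basis instead. There are fewer than $10^6$ children.

> **Algorithm 1: Branching descent**
>
> Let $\theta_0=0$, and let $J$ be the least integer with $9\lambda^J/\Delta\le\frac15$.
>
> For $m=0,\dots,T-1$:
> 1. Compute $s=s(\theta_m)$. If $s=0$, return $\theta_m$.
> 2. Let $\Theta_0=\{\theta_m\}$. For $l=0,\dots,J-1$, let $\Theta_{l+1}$ consist of the children of the points of $\Theta_l$ at scale $\rho_l=9s\lambda^l/\Delta$.
> 3. Let $\theta_{m+1}$ be a point of $\Theta_J$ with the least score.
>
> Return $\theta_T$.

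**Theorem 2.** There is an absolute constant $C$ for which the following holds. Suppose that Assumption 1 holds, that $\Delta>0$, and that $n\ge C\gamma^{-10}d\log(2d/\zeta)$. With probability at least $1-\zeta$, for every $(\alpha,\beta)$-corruption, the output of Algorithm 1 satisfies
$$\|\hat\theta-\theta_*\|\le\frac C\Delta\left(\sigma\sqrt\beta+2^{-T}\|\theta_*\|\right).$$
The running time is $T\cdot(2/\Delta)^{C}\cdot\mathrm{poly}(n,d)$.

*Sketch of proof.* Ignore noise and sampling error. Let $\theta_*-\theta=v$ be a unit vector, and let $H$ be the set of surviving clean points. Write $E_H\langle x,v\rangle^4=\kappa t^4$.

The deleted points carry at most the remaining fourth moment, so
$$\langle E_H[g],v\rangle\ge1-\sqrt{\alpha\kappa(1-t^4)}.$$
Applying the kurtosis bound to a random direction in a $k$-dimensional subspace gives
$$\sqrt{D_k(\mathbf 1_H)}\le\left(\tfrac{k+2}{3k}\right)^{1/4}t\sqrt{\beta\kappa}.$$
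The first bound exceeds the second by a fixed margin for every $t$, even when $\kappa(\alpha+\beta)=1$. This would be false for $k=1$.

By Lemma 1, some $V_\tau$ has constant correlation with $v$, so some child is closer to $\theta_*$. The score measures the distance to $\theta_*$ up to a factor $\mathcal O(1/\Delta)$. It can therefore select a better model after $\mathcal O(\log(2/\Delta))$ levels. See Appendix B. ∎

**Tightness of the result.** The condition $\Delta>0$ is exactly that of Theorem 1. As $T$ grows, the error bounds match up to an absolute constant whenever $\kappa\ge\frac32$, which Assumption 1 forces if $d\ge2$.

The result also settles the breakdown point under higher moments. Suppose that $\mathbb E|\langle x,v\rangle|^p\le K$ for some $p\ge4$ and all unit $v$. Hölder's inequality gives the kurtosis bound $\kappa=K^{2/(p-2)}$. The noiseless instance in Appendix A has $p$-th moment exactly $K$, so Algorithm 1 has the optimal breakdown point for this class too.

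**Comparison with prior work.** The algorithms that avoid certificates [6, 8, 15, 18, 19] need $\varepsilon$ to be below a small constant. In that regime they are much faster than ours, and several need fewer samples as a function of $\varepsilon$. Under the stronger assumption of independent noise, [18] also has a better rate as $\varepsilon\to0$. Theorem 2 covers the entire range in which estimation is possible. Its constant $C$ is very large, so the algorithm is of theoretical interest only.

Two ingredients have precedents. Sums of top eigenvalues are used to locate a mean up to a subspace in list-decodable estimation [7, 10]. Those analyses lose constant factors, whereas our margin is half a percent. Guessing a descent direction inside a small subspace is used for mixtures of regressions in [17].

### 5.2 Unknown covariance

With unknown covariance and few samples, there is evidence that efficient algorithms must pay for the condition number [1]. The standard remedy is to assume a sum-of-squares (SoS) certificate of the kurtosis bound [3, 16, 22]. In that setting a short argument gives the exact threshold. As in [22], we place the assumptions on the clean sample.

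**Theorem 3.** Let $(x_i,y_i)_{i\in[n]}$ have second moment matrix $\Sigma=E_{[n]}[xx^\top]\succ0$, least-squares solution $\theta_*$, and residuals $\xi_i$. Assume that $E_{[n]}[\xi^2xx^\top]\preceq\sigma^2\Sigma$, and that $\kappa(v^\top\Sigma v)^2-E_{[n]}\langle x,v\rangle^4$ is a sum of squares in $v$. Suppose that at most $\varepsilon n$ points are replaced, where $2\kappa\varepsilon<1$. Given $\sigma,\kappa$ and $\varepsilon$, a constant-degree SoS relaxation returns $\hat\theta$ with
$$\|\Sigma^{1/2}(\hat\theta-\theta_*)\|\le\frac{6\sigma\sqrt\varepsilon}{1-2\kappa\varepsilon}.$$

The relaxation is of the type used in [3, 16], and our contribution is its analysis. The explicit condition in [22] reads $\varepsilon<1/(200\kappa^{3/2})$ in our normalization. For $\kappa=3$, Theorem 3 raises the tolerated fraction from below $\frac1{1000}$ to the optimal $\frac16$.

## 6 Conclusion and future work

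For regression with known covariance and bounded kurtosis, polynomial-time estimators attain both the breakdown point and the minimax error. A practical algorithm with these guarantees remains to be found. Our analysis also uses $\alpha\le\beta$, and leaves open the case of an adversary who deletes many more points than it inserts.

## Organization of the Appendix

Appendix A proves the lower bound. Appendix B proves Lemma 1 and Theorem 2. Appendix C treats unknown covariance.

## A Proof of Theorem 1: Impossibility Result

We build two distributions $P_+$ and $P_-$ with parameters $\pm\vartheta$. They share one atom, the majority. Each has a second atom, the minority, of mass $p\le\delta$.

**Indistinguishability.** Let $N$ be the number of minority samples. We have $N\le\delta n$ with probability at least $\frac12$, since an integer mean of a binomial distribution is also a median.

On this event, the adversary keeps $m=\min\{N,\beta n\}$ minority samples and deletes the other $N-m\le\alpha n$. It then inserts $m$ copies of the other distribution's minority atom. Given $N$, the input is the same in both scenarios. Hence, in one of them, the error is at least $\vartheta$ with probability at least $\frac14$. Resilience therefore requires $R\ge\vartheta$.

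**Necessity of $\Delta>0$.** Suppose that $\kappa\delta\ge1$, and take $p=1/\kappa$. Let the majority be $(0,0)$ and the minority be $(\sqrt\kappa,\pm\vartheta\sqrt\kappa)$. Assumption 1 holds with $\xi=0$ for every $\vartheta$, so $R$ cannot be finite.

**Lower bound on the error.** Suppose that $\kappa\delta<1$. Put $p=\delta$, $B=\sqrt{\kappa-1}$ and $\varrho=\sqrt{\delta/(1-\delta)}$. Then $1-B^2\varrho^2=\Delta/(1-\delta)>0$. Define
$$a_0=1-B\varrho,\qquad a_1=1+B/\varrho,\qquad\vartheta=\sigma\varrho/a_0 .$$
Let the majority be $(\sqrt{a_0},0)$ and the minority be $\big(\sqrt{a_1},\pm\vartheta/(\delta\sqrt{a_1})\big)$.

Let $U$ equal $-\varrho$ on the majority and $1/\varrho$ on the minority. It has mean $0$ and variance $1$. Since $x^2=1+BU$, we get $\mathbb Ex^2=1$ and $\mathbb Ex^4=\kappa$.

Next, $\mathbb E[xy]=\pm\vartheta$, so $\theta_*=\pm\vartheta$ and $\mathbb E[\xi x]=0$. On the majority, $\xi x=\mp\sigma\varrho$. As $\xi x$ has mean zero, it equals $\pm\sigma U$, and so $\mathbb E[\xi^2x^2]=\sigma^2$. Assumption 1 thus holds in both scenarios. Finally, $a_0\le1-B^2\varrho^2$ gives
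$$R\ge\vartheta\ge\frac{\sigma\varrho(1-\delta)}\Delta=\frac{\sigma\sqrt{\delta(1-\delta)}}\Delta .\qquad∎$$

## B Proofs of Lemma 1 and Theorem 2: Convergence Results

### B.1 Proof outline

Lemma 2 is the only probabilistic step. Lemmas 3 and 4 establish the margin described in Section 5.1, and Lemma 5 relates the score to the error. We then prove Lemma 1, deduce that some child makes progress (Lemma 6), and conclude.

Write $\bar\kappa:=(1+\gamma)\kappa$ and $\omega:=\sigma\sqrt b$. Since $\kappa\ge1$ and $\kappa\beta<1$, we have
$$\gamma\le\kappa\gamma\le10^{-9}\Delta,\qquad\bar\kappa(\alpha+b)\le1-\Delta/2,\qquad\alpha+2\gamma\le b<1,\qquad|Z|\le2n.\tag{1}$$

### B.2 Regularity of the clean sample

With nearly linear sample size, the empirical kurtosis need not be bounded. We use truncated moments instead.

**Lemma 2.** Under the conditions of Theorem 2, with probability at least $1-\zeta$ there is a set $S\subseteq[n]$ with $|S|\ge(1-\gamma)n$ such that the following hold for every unit $v$, where $z=\langle x,v\rangle$.

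- **(R1)** $E_S[z^2]\le1+\gamma^2$.
- **(R2)** $E_S[z^2\mathbf 1\{z^2\le u\}]\ge1-\kappa/u-\gamma^2$ for $u\in\{\gamma^{-1},\gamma^{-2}\}$.
- **(R3)** $E_S[z^4\mathbf 1\{z^2\le k\gamma^{-2}\}]\le\bar\kappa$.
- **(R4)** $E_S[\xi^2z^2]\le2\sigma^2$ and $|E_S[\xi z]|\le\sigma\sqrt\gamma$.

*Proof.* Let $L=16d/\gamma^5$ and $A=\{\|x\|^2\le L,\ \|\xi x\|^2\le\sigma^2L\}$. Markov's inequality gives $\Pr(A^c)\le\gamma^5/8$. By Cauchy–Schwarz,
$$\mathbb E[z^2\mathbf 1_{A^c}]\le\gamma^2/2,\qquad|\mathbb E[\xi z\mathbf 1_A]|=|\mathbb E[\xi z\mathbf 1_{A^c}]|\le\sigma\sqrt\gamma/2 .$$
Let $S$ index the samples that lie in $A$. We apply four concentration bounds, each with failure probability $\zeta/4$.

The events $A\cap\{a<\langle x,v\rangle^2\le a'\}$, with $a,a'\in[-1,\infty]$, form a class of VC dimension $\mathcal O(d)$. By the VC inequality [21], their empirical frequencies are uniformly within $\mathcal O\big(\sqrt{(d+\log(1/\zeta))/n}\big)\le\gamma^5/k^2$ of their probabilities. This gives the bound on $|S|$. Integrating over level sets gives, for $j\in\{1,2\}$ and all $u>0$,
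$$\big|E_S[z^{2j}\mathbf 1\{z^2\le u\}]-\mathbb E[z^{2j}\mathbf 1\{z^2\le u\}\mathbf 1_A]\big|\le u^j\gamma^5/k^2 .$$
This proves (R3). It also proves (R2), because $\mathbb E[z^2\mathbf 1\{z^2>u\}]\le\kappa/u$.

Next, consider i.i.d. positive semidefinite matrices with norm at most $L$ and mean at most $I$. For $a\in[0,1]$, the matrix Chernoff bound [20] states that their average has norm above $1+a$ with probability at most $d\exp(-na^2/(3L))$. Applying it to $xx^\top\mathbf 1_A$ with $a=\gamma^2$ gives (R1). Applying it to $\sigma^{-2}\xi^2xx^\top\mathbf 1_A$ with $a=1$ gives the first part of (R4). If $\sigma=0$, then (R4) is trivial.

Finally, the vectors $\xi x\mathbf 1_A$ have norm at most $\sigma\sqrt L$. By the bounded differences inequality, their average is within $\mathcal O\big(\sigma\sqrt{L\log(2/\zeta)/n}\big)\le\sigma\sqrt\gamma/2$ of its mean. This completes (R4). ∎

Fix such a set $S$ from now on. Subtracting (R2) from (R1) gives
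$$E_S[z^2\mathbf 1\{z^2>\gamma^{-2}\}]\le3\kappa\gamma^2.\tag{2}$$
If $w'\in[0,1]^S$ and $E_S[1-w']\le2b$, then (R4) and Cauchy–Schwarz give
$$\|E_S[w'\xi x]\|\le\sigma\sqrt\gamma+\sqrt{2b\cdot2\sigma^2}\le3\omega.\tag{3}$$

### B.3 A margin that persists at the breakdown point

**Lemma 3.** If $0\le a\le a'$, $a+a'\le1$ and $t\in[0,1]$, then
$$\sqrt{a(1-t^4)}+0.764\,t\sqrt{a'}\le0.995 .$$

*Proof.* Let $X=\sqrt{1-t^4}$ and $Y=0.764\,t$.

*Case $X\ge Y$.* Since $\sqrt a\le\sqrt{a'}$,
$$\sqrt aX+\sqrt{a'}Y\le\tfrac12(\sqrt a+\sqrt{a'})(X+Y)\le(X+Y)/\sqrt2 .$$
The inequality $(X-\frac78)^2\ge0$ gives $X\le\frac{113}{112}-\frac47t^4$. The maximum of $ct-\frac47t^4$ over $t\ge0$ is $\frac34c\,(7c/16)^{1/3}$, which is below $0.398$ for $c=0.764$. Hence $X+Y\le1.009+0.398<0.995\sqrt2$.

*Case $X<Y$.* Here $t^2>0.7$, since otherwise $X^2\ge0.51>Y^2$. Thus $X^2+Y^2\le1-t^4+0.584\,t^2\le0.92$. By Cauchy–Schwarz, the sum is at most $\sqrt{0.92}$. ∎

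Fix a model $\theta$. Write $\theta_*-\theta=rv$ with $r\ge0$ and $\|v\|=1$, and let $z_i=\langle x_i,v\rangle$. A clean point has $g_i=(rz_i+\xi_i)x_i$. Define
$$S'=\{i\in S:\ z_i^2\le1/\gamma\},\qquad H=S'\cap Z,\qquad\mu=E_H[g].$$
By (R1) and Markov's inequality, $|S\setminus S'|\le2\gamma n$. Therefore $|Z\setminus H|\le bn$, which means that $\mathbf 1_H\in\mathcal W$. We also have $|S'\setminus H|\le\alpha n$ and $|S\setminus H|\le bn$. From (R2), (R3) and (1),
$$E_{S'}[z^2]\ge1-2\cdot10^{-9}\Delta,\qquad E_{S'}[z^4]\le\bar\kappa.\tag{4}$$

**Lemma 4.** Both $\|\mu\|$ and $\sqrt{D_1(\mathbf 1_H)}$ are at most $1.001r+3\omega$. If $d\ge k$, then
$$\langle\mu,v\rangle-\sqrt{D_k(\mathbf 1_H)}\ge0.004\,r-5\omega .$$

*Proof.* The bound on $\|\mu\|$ follows from (R1) and (3). Define $t\in[0,1]$ by $E_H[z^4]=\bar\kappa t^4$.

*Effect of the deletions.* Cauchy–Schwarz and (4) give $E_{S'\setminus H}[z^2]\le\sqrt{\alpha\bar\kappa(1-t^4)}$. Together with (3), this yields
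$$\langle\mu,v\rangle\ge r\left(1-2\cdot10^{-9}-\sqrt{\alpha\bar\kappa(1-t^4)}\right)-3\omega.\tag{5}$$

*Spread of the gradients.* Let $j\in\{1,k\}$ with $j\le d$. Let $\Pi$ be an orthogonal projector of rank $j$, and put $q_i=\|\Pi x_i\|^2/j$. For $e$ uniform on the unit sphere of the range of $\Pi$,
$$\mathbb E_e\langle x_i,e\rangle^4=\frac{3\|\Pi x_i\|^4}{j(j+2)}=\frac{q_i^2}{c_j},\qquad c_j:=\frac{j+2}{3j}.$$
If $q_i\le\gamma^{-2}$, then $\langle x_i,e\rangle^2\le k\gamma^{-2}$ for every such $e$. Averaging (R3) over $e$ therefore gives
$$E_S[q^2\mathbf 1\{q\le\gamma^{-2}\}]\le c_j\bar\kappa .$$

To handle large $q_i$, take an orthonormal basis $e_1,\dots,e_j$ of the range. Since $q_i\le\max_l\langle x_i,e_l\rangle^2$, summing (2) over this basis gives
$$E_S[q\mathbf 1\{q>\gamma^{-2}\}]\le3j\kappa\gamma^2 .$$
We use Cauchy–Schwarz where $q\le\gamma^{-2}$, and $z^2\le1/\gamma$ elsewhere on $H$. This gives
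$$E_H[z^2q]\le\sqrt{c_j}\,\bar\kappa t^2+3j\kappa\gamma\le\sqrt{c_j}\,\bar\kappa t^2+3\cdot10^{-7}.$$
Also, $E_H[\xi^2q]\le2\sigma^2$ by (R4).

Now $D_j(\mathbf 1_H)$ is the maximum over $\Pi$ of $b\,E_H[(rz+\xi)^2q]$. Minkowski's inequality and $b<1$ give
$$\sqrt{D_j(\mathbf 1_H)}\le r\left(c_j^{1/4}\,t\sqrt{b\bar\kappa}+0.0006\right)+\sqrt2\,\omega.\tag{6}$$

*Conclusion.* For $j=1$ we have $c_1=1$, and (6) gives the bound on $D_1$. For $j=k$ we have $c_k=0.34\le0.764^4$. Subtract (6) from (5), and apply Lemma 3 with $a=\alpha\bar\kappa$ and $a'=b\bar\kappa$. Its hypotheses hold by (1). ∎

### B.4 The score measures the error

**Lemma 5.** For every $\theta$, with $r=\|\theta-\theta_*\|$,
$$s(\theta)\le2r+5\omega\qquad\text{and}\qquad r\le\frac{8s(\theta)+15\omega}\Delta .$$

*Proof.* Taking $w=\mathbf 1_H$ and using Lemma 4 gives $s(\theta)\le\sqrt2(1.001r+3\omega)$. This proves the first claim.

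For the second, let $w$ attain the score. Cauchy–Schwarz on $Z\setminus H$ gives
$$E_H[w\langle g,v\rangle]\le\|E_Z[wg]\|+\sqrt{b\,E_Z[w\langle g,v\rangle^2]}\le\sqrt2\,s(\theta).$$
Let $w'$ equal $w$ on $H$ and $0$ on $S\setminus H$. Then $E_{S'}[1-w']\le\alpha+b$ and $E_S[1-w']\le2b$. By (4), Cauchy–Schwarz and (1),
$$E_H[wz^2]\ge1-2\cdot10^{-9}\Delta-\sqrt{\bar\kappa(\alpha+b)}\ge\Delta/5 .$$
Together with (3), this gives $E_H[w\langle g,v\rangle]\ge r\Delta/5-3\omega$. Comparing the two bounds proves the claim. ∎

### B.5 Proof of Lemma 1

Rescale so that $\tau=1$, and let $\nu=10^{-4}$. If $H$ is as in the lemma, then $\|g_i\|^2\le nk/b$ for every $i\in H$. We replace all longer vectors by $0$, which affects no such $H$.

**The program.** Consider the compact convex sets
$$\mathcal K=\{w\in\mathcal W:\ D_k(w)\le1\},\qquad\mathcal M=\{M:\ 0\preceq M\preceq I/k,\ \operatorname{tr}M=1\}.$$
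If $\mathcal K$ is empty, there is no such $H$ and we return $\{0\}$. By Ky Fan's principle [11], $\max_{M\in\mathcal M}\operatorname{tr}(MQ)$ is the average of the $k$ largest eigenvalues of a symmetric matrix $Q$.

Put $\eta=\nu^2b/(32n)$ and $q_i=g_i^\top Mg_i\le n/b$. On $\mathcal K\times\mathcal M$, define
$$F(w,M)=E_Z\sqrt{\big(w(1-w)+\eta\big)\big(q+\eta\big)} .$$
Each summand is a geometric mean of positive concave functions, so $F$ is concave. Its second derivatives and the diameter of its domain are at most $\mathrm{poly}(n/b)$.

The Frank–Wolfe method [12] reaches duality gap $\mathcal O(\text{smoothness}\cdot\text{diameter}^2/N)$ within $N$ iterations [14]. Here each iteration is a semidefinite program. We thus obtain in polynomial time a pair $(w,M)$ such that
$$\big\langle\nabla F(w,M),\ (w',M')-(w,M)\big\rangle\le\nu/4\qquad\text{for all }(w',M')\in\mathcal K\times\mathcal M.\tag{7}$$
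Define
$$h_i=\sqrt{\frac{w_i(1-w_i)+\eta}{q_i+\eta}},\qquad Q=E_Z[hgg^\top].$$
We return the span $V$ of $E_Z[wg]$ and $k$ leading eigenvectors of $Q$.

**Value of the program.** Write $F=F(w,M)$. Using $|Z|\le2n$ and then Cauchy–Schwarz,
$$F\le E_Z\sqrt{w(1-w)q}+2\sqrt{2\eta n/b}\le\sqrt{E_Z[1-w]\,E_Z[wq]}+\frac\nu2\le\sqrt{D_k(w)}+\frac\nu2\le1+\frac\nu2 .$$
By the definition of $h$, both $E_Z[hq]$ and $E_Z[w(1-w)/h]$ are at most $F$.

**Optimality in $M$.** We have $\nabla_MF=Q/2$. Taking $w'=w$ in (7) gives
$$\operatorname{tr}(M'Q)\le E_Z[hq]+\nu/2\le1+\nu\qquad\text{for all }M'\in\mathcal M.$$
The $k$-th largest eigenvalue of $Q$ is therefore at most $1+\nu$. Hence
$$e^\top Qe\le1+\nu\qquad\text{for every unit }e\perp V.\tag{8}$$

**Optimality in $w$.** Let $\chi=\mathbf 1_H\in\mathcal K$. We have $\partial F/\partial w_i=(1-2w_i)/(2nh_i)$. Taking $(w',M')=(\chi,M)$ in (7) gives
$$E_Z[(1-2w)(\chi-w)/h]\le\nu/2.$$
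Since $\chi^2=\chi$, we have the identity $(\chi-w)^2=w(1-w)+(1-2w)(\chi-w)$. Therefore
$$E_Z[(\chi-w)^2/h]\le F+\nu/2\le1+\nu.\tag{9}$$

**Final step.** Every unit $e\perp V$ is orthogonal to $E_Z[wg]$. By Cauchy–Schwarz, (8) and (9),
$$\langle E_H[g],e\rangle=E_Z[(\chi-w)\langle g,e\rangle]\le\sqrt{E_Z[(\chi-w)^2/h]}\,\sqrt{e^\top Qe}\le1+\nu .\qquad∎$$

### B.6 Proof of Theorem 2

**Lemma 6.** If $\|\theta-\theta_*\|\le\rho$ and $\omega\le10^{-5}\rho$, then some child of $\theta$ at scale $\rho$ lies within $\lambda\rho$ of $\theta_*$.

*Proof.* We keep the notation of Section B.3. If $r\le\rho/2$, the child $\theta$ suffices, so assume that $r>\rho/2$. We claim that one of the signed basis vectors $e$ satisfies $\langle e,v\rangle\ge10^{-4}$. This is clear if $d<k$.

Let $d\ge k$. By Lemma 4, $\sqrt{D_k(\mathbf 1_H)}\le\sqrt{D_1(\mathbf 1_H)}\le2\rho$. Some $\tau$ in the grid therefore satisfies
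$$\sqrt{D_k(\mathbf 1_H)}\le\tau\le\sqrt{D_k(\mathbf 1_H)}+\rho/2000 .$$
Let $P$ be the projector onto $V_\tau$. Lemma 1 gives $\|\mu-P\mu\|\le\sqrt{D_k(\mathbf 1_H)}+0.0007\rho$. By Lemma 4,
$$\langle\mu,Pv\rangle\ge\langle\mu,v\rangle-\|\mu-P\mu\|\ge0.004r-5\omega-0.0007\rho\ge0.00125\rho .$$
Since $\|\mu\|\le1.01\rho$, we get $\|Pv\|\ge0.0012$. The claim follows because $\dim V_\tau\le101$.

For this $e$ we have $\langle e,rv\rangle\ge c_0\rho$. Hence
$$\|rv-c_0\rho e\|^2\le\rho^2-2c_0^2\rho^2+c_0^2\rho^2=\lambda^2\rho^2 .\qquad∎$$

**Error.** If the algorithm stops at a point of score $0$, Lemma 5 bounds its error by $15\omega/\Delta$. Otherwise, consider an iteration with $s=s(\theta_m)>0$. Since $\theta_m\in\Theta_J$, the score does not increase.

Suppose that $s\ge10^6\omega$. Lemma 5 gives $\|\theta_m-\theta_*\|\le9s/\Delta=\rho_0$. For $l<J$, the choice of $J$ gives $\rho_l>s/5\ge10^5\omega$. By Lemma 6 and induction on $l$, some point of $\Theta_J$ lies within $\rho_0\lambda^J\le s/5$ of $\theta_*$. By Lemma 5, its score is at most $2s/5+5\omega\le s/2$.

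In all cases, therefore,
$$s(\theta_{m+1})\le\max\{s(\theta_m)/2,\ 10^6\omega\}.$$
As $s(\theta_0)\le2\|\theta_*\|+5\omega$, we obtain $s(\theta_T)\le2^{1-T}\|\theta_*\|+10^6\omega$. Lemma 5 and $\omega\le\sigma\sqrt{2\beta}$ give the stated error.

**Running time.** We have $J=\mathcal O(\log(2/\Delta))$. Each iteration visits at most $2\cdot10^{6J}=(2/\Delta)^{\mathcal O(1)}$ points. Each point needs at most one score and $4000$ calls to Lemma 1. Since $1/b\le n$, these take time $\mathrm{poly}(n,d)$. ∎

## C Proof of Theorem 3: Unknown Covariance

Write $E=E_{[n]}$ and $\delta=2\varepsilon$, and let $(\tilde x_i,\tilde y_i)$ be the input. The variables are $\theta'$, the $w_i,x_i',y_i'$, and square matrices $U_1,U_2$ of sizes $d$ and $d^2$. With $\xi_i'=y_i'-\langle x_i',\theta'\rangle$, the constraints are
$$w_i^2=w_i,\qquad E[1-w]\le\varepsilon,\qquad w_i(x_i'-\tilde x_i)=0,\qquad w_i(y_i'-\tilde y_i)=0,$$
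$$E[\xi'x']=0,\qquad\sigma^2E[x'x'^\top]-E[\xi'^2x'x'^\top]=U_1^\top U_1,$$
$$\kappa\big(E\langle x',u\rangle^2\big)^2-E\langle x',u\rangle^4=\|U_2(u\otimes u)\|^2 .$$
The last constraint is imposed coefficientwise in $u$. The clean sample gives a solution.

A semidefinite program of polynomial size finds a pseudo-expectation $\tilde{\mathbb E}$ of any fixed degree that satisfies these constraints [4]. This is a normalized linear functional that respects every SoS consequence of the constraints up to that degree. We take a large enough constant degree and return $\hat\theta=\tilde{\mathbb E}\theta'$. Note that $[p]:=(\tilde{\mathbb E}p^2)^{1/2}$ is a seminorm, and that $\tilde{\mathbb E}p\le[p]$.

Let $v=\theta'-\theta_*$ and $W_i=w_i\mathbf 1\{i\text{ was not replaced}\}$. The constraints imply that $W_i^2=W_i$, that $E[1-W]\le\delta$, and that $W_i(x_i',y_i')=W_i(x_i,y_i)$. Define
$$N=E\langle x,v\rangle^2,\qquad N'=E\langle x',v\rangle^2,\qquad O=E[W\langle x,v\rangle^2]=E[W\langle x',v\rangle^2],$$
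and let $m=\max\{[N],[N']\}$.

**Lower bound on the overlap $O$.** The SoS Cauchy–Schwarz inequality and the two kurtosis certificates give
$$(N-O)^2\le\kappa\delta N^2,\qquad(N'-O)^2\le\kappa\delta N'^2.$$
The triangle inequality then gives $[O]\ge(1-\sqrt{\kappa\delta})\,m$.

**Upper bound on the overlap $O$.** We have $W_i(\xi_i-\xi_i')=W_i\langle x_i,v\rangle$. Using $E[\xi x]=E[\xi'x']=0$,
$$O=E[(1-W)\xi'\langle x',v\rangle]-E[(1-W)\xi\langle x,v\rangle].$$
Cauchy–Schwarz and the two noise bounds give $O^2\le2\delta\sigma^2(N+N')$. Hence $[O]^2\le4\delta\sigma^2m$.

**Final step.** Combining the two bounds gives
$$\|\Sigma^{1/2}(\hat\theta-\theta_*)\|^2\le\tilde{\mathbb E}N\le m\le\frac{4\delta\sigma^2}{(1-\sqrt{\kappa\delta})^2}\le\frac{32\,\varepsilon\sigma^2}{(1-2\kappa\varepsilon)^2}.\qquad∎$$
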